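# Exact Dynamics and a Sharp Recovery Threshold for Softassign on Correlated Gaussian Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov functions for the softassign quadratic assignment algorithm do not say where it goes. We determine this on a planted problem: matching two $n$-vertex directed graphs whose Gaussian arc weights have correlation $\rho$. The algorithm starts from the uniform matrix and runs at a fixed inverse temperature $\beta$, with the unsymmetrized product benefit matrix, no self-amplification, and polylogarithmically many Sinkhorn sweeps per step.

For $\beta<1/\sqrt2$ we express the limiting spectral moments and overlap of each fixed iterate as sums over rooted trees. For $\beta$ below an explicitly defined $\beta_c$, these sums give a sharp threshold $\rho_c(\beta)$. Above it, with high probability, the iterates come exponentially close to the hidden permutation in $\log^*n+O(1)$ steps and converge to a fixed point. Below it, the mass on correct matches stays bounded for at least $\lfloor\sqrt{\log\log n}\rfloor$ steps. The threshold is at least $0.5816\ldots$, the square root of Otter's constant. It is less than $0.64$ at $\beta=0.65$, and an uncertified numerical evaluation puts its infimum near $0.585$.

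## 1 Introduction

Softassign alternates a linearization of a quadratic assignment (QAP) objective with exponentiation and Sinkhorn balancing (Gold and Rangarajan, 1996). The same iteration is now a standard solver for entropic Gromov–Wasserstein problems (Peyré et al., 2016). Rangarajan, Yuille and Mjolsness (1999) constructed Lyapunov functions for it, and later work gave convergence rates for related schemes (Rioux et al., 2024). These results concern stationarity. They leave open the question raised by the experiments: when does the algorithm find the right matching?

Correlated random graphs make this question precise. For Gaussian weights, a spectral relaxation succeeds at noise $O(1/\log n)$ (Fan et al., 2023), and the Birkhoff relaxation at noise $n^{-1/2-o(1)}$ (Massoulié et al., 2026). The projected power method tolerates constant noise when given a good initial matching (Araya et al., 2024).

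Algorithms designed for the random model go further. Tree counts and local likelihood ratio tests match Erdős–Rényi graphs above correlation $\sqrt\alpha$, where $\alpha=0.3383\ldots$ is Otter's constant (Mao et al., 2023; Ganassali et al., 2022; Cheng et al., 2026). Ding and Li (2022) match Gaussian matrices at any constant correlation by enumerating seeds and building a growing family of vertex features. We know of no earlier determination of the trajectory or the threshold of softassign on such a model.

Here we obtain both, for directed Gaussian graphs at a fixed, sufficiently high temperature. Sinkhorn balancing turns a bilinear Gaussian score into a Mehler kernel, and repeating this operation generates one singular value for each rooted tree. Softassign therefore compares the two graphs through trees of every shape, although its code contains no trees.

The closest antecedent is the tree expansion of the Galton–Watson likelihood ratio, and its Gaussian limit, in Ganassali et al. (2022). Our recursion is a nonlinear deformation of theirs. Most of our work goes into proving that softassign follows it for an unbounded number of steps while reusing the same dense matrices.

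Section 2 specifies the algorithm and the tree sums. Section 3.1 computes the trajectory, Section 3.2 locates the threshold, and Section 3.3 proves convergence to the hidden permutation. Section 4 gives examples, including seeded matching and, after randomized preprocessing and with a random temperature, undirected matching. Our benefit matrix is not symmetric, so the theorems of Rangarajan et al. do not apply to it and are not used.

## 2 The Softassign Algorithm on a Planted Problem

Let $G,H$ be jointly Gaussian $n\times n$ matrices, each with independent $N(0,1)$ entries. In the **directed model**, the pairs $(G_{ab},H_{ab})$ are independent and have correlation $\rho\in(0,1]$. In the **general model** we require only that the groups $(G_{ab},G_{ba},H_{ab},H_{ba})$, $a\le b$, are independent and that $\mathbb E\,G_{ab}H_{ab}=\rho$ for $a\ne b$. Statements refer to the general model unless we say otherwise.

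Vertices may also carry attributes $u_a,v_a\in\mathbb R^d$. These are standard Gaussian vectors with $\mathbb E\,u_av_a^T=\rho_0I$, where $\rho_0\in[0,1]$. They are independent across vertices and independent of $G,H$. The basic case is $d=0$.

The labels of the second graph are hidden by a permutation. The algorithm commutes with relabeling, so we take this permutation to be the identity. The mass that a match matrix $M$ puts on correct matches is then $\operatorname{tr}M$.

For $\|R\|<1$, the Mehler kernel $\mathcal M_R(x,y)$ is the density of a pair of standard Gaussian vectors with $\mathbb E\,xy^T=R$, relative to an independent pair. Our quadratic benefit is $C_{ai;bj}=G_{ab}H_{ij}$. Our linear benefit is $L_{ai}=\log\mathcal M_{r_0I}(u_a,v_i)$, with a parameter $r_0\in[0,1)$. It vanishes when $d=0$.

> **The softassign algorithm**
>
> Set $M^0=\mathbf 1\mathbf 1^T/n$. For $t=0,1,\dots$:
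>
> 1. Form $S^t=\beta\,GM^tH^T+L$.
> 2. Exponentiate $S^t$ entrywise.
> 3. Perform $k$ sweeps, each normalizing the rows and then the columns. Call the result $M^{t+1}$.

Put $\ell=\log n$. We assume $\ell^5\le k\le\ell^{O(1)}$, and all other parameters stay fixed as $n\to\infty$. Positive constants $c,C$ may depend on these parameters. "With high probability" means with probability tending to one.

**One idealized step.** Write $g_a,h_i$ for the rows of $G,H$, and put $x_a=(g_a,u_a)$ and $y_i=(h_i,v_i)$. Suppose for the moment that $M^t$ is a deterministic matrix $N$, that $B=\beta N$ has norm less than one, and that row and column averages are Gaussian integrals. Define $f_0=0$ and $f_{l+1}(z)=z/(1+f_l(z))$. Completing the square shows that an odd number $l$ of normalizations produces the kernel

$$X_l(x,y)=\det\big(I+f_{l-1}(B^TB)\big)^{1/2}\,e^{\,g^TBh-\frac12g^Tf_l(BB^T)g-\frac12h^Tf_{l-1}(B^TB)h}\,\mathcal M_{r_0I}(u,v).\tag{1}$$

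For even $l$, exchange $f_l$ and $f_{l-1}$ in the exponent. This Gaussian form of Sinkhorn's iteration is known (Janati et al., 2020).

Let $\phi(s)\in[0,1)$ solve $\phi/(1-\phi^2)=s$, and put $f_\infty(s^2)=s\phi(s)$. Induction gives $|f_l(z)-f_\infty(z)|\le z^{l+1}$. The limiting kernel is $X_\infty=\mathcal M_{R\oplus r_0I}$, where $R=R(N)$ is obtained by applying $\phi$ to the singular values of $\beta N$.

A **word** $\omega(N)$ is a product of $p\ge1$ letters, each equal to $N$ or $N^T$. Let $q$ count the letters that equal their cyclic successor. Thus $(p,q)=(1,1)$ for $N$, and $(p,q)=(2,0)$ for $N^TN$.

Call $z=(x,y)$ a *matched pair* if its arc coordinates have correlation $\rho$ and its attribute coordinates have correlation $\rho_0$. Take $p$ independent matched pairs around a cycle. Multiply the kernels $(z,z')\mapsto X_\infty(x,y')$ along the cycle, transposing them as $\omega$ prescribes. The expectation of this product is

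$$\Psi_\omega(N)=(1-r_0^p\rho_0^q)^{-d}\,\det\big(I-\rho^q\omega(R)\big)^{-1}.\tag{2}$$

Indeed, by Mehler's expansion, $\mathcal M_R$ acts on Hermite polynomials of degree $m$ as the $m$th symmetric power of $R$. Integrating out a matched pair contributes $\rho^m$ between equal letters and $1$ between unequal letters. The traces of the symmetric powers sum to the inverse determinant.

**Rooted trees.** Let $\mathcal T_0$ consist of one vertex with label $0\in\mathbb N^d$. A tree $T\in\mathcal T_{t+1}$ consists of a root label $\mathbf m\in\mathbb N^d$ and a finite multiset of subtrees $T_1,T_2,\ldots\in\mathcal T_t$. For $d=0$, these are the unlabeled rooted trees of depth at most $t+1$. With $|\mathbf m|$ the sum of the coordinates, define

$$w(T)=r_0^{|\mathbf m|}\prod_i\phi(\beta w(T_i)),\qquad \gamma(T)=\rho_0^{|\mathbf m|}\prod_i\rho\,\gamma(T_i).$$

Put $\Phi_t(\omega)=\sum_{T\in\mathcal T_t}w(T)^p\gamma(T)^q$. Summing over multisets gives

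$$\Phi_{t+1}(\omega)=(1-r_0^p\rho_0^q)^{-d}\prod_{T\in\mathcal T_t}\Big(1-\phi(\beta w(T))^p\,(\rho\gamma(T))^q\Big)^{-1}.\tag{3}$$

Table 1 defines the remaining quantities.

**Table 1: Quantities governing the dynamics**

| Symbol | Definition |
|---|---|
| $\Phi(\omega)$ | the increasing limit of $\Phi_t(\omega)$ |
| $F_t,\ F$ | $\sum w(T)^2$ over $\mathcal T_t$, and over all trees |
| $\tau_t,\ \tau$ | $\sum w(T)\gamma(T)$ over $\mathcal T_t$, and over all trees |
| $\beta_c$ | $\sup\{\beta<1/\sqrt2:F<\infty\}$ |
| $\rho_c(\beta)$ | radius of convergence of $\tau$ as a power series in $\rho$ |
| $\bar t,\ \Theta$ | $\lfloor\sqrt{\log\ell}\rfloor$ and $\ell^{0.7}$ |
| $\log^*n$ | number of logarithms needed to bring $n$ below $1$ |

Three questions remain. Does the actual algorithm follow (3)? Does it do so long enough for divergence of $\tau$ to matter? Does a diverging overlap lead to the exact permutation?

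## 3 Convergence Properties

The following proposition justifies the idealized step. It is proved in Appendices A and B.

**Proposition 1.** *Fix $0<\beta<1/\sqrt2$ and $A\ge1$. Let $\sigma$ be the first $t$ with $\|M^t\|_F>A$, $\operatorname{tr}M^t>\Theta$, or $t=\bar t$. Put $\theta=\beta\rho\operatorname{tr}M^\sigma$. With high probability:*

*(a) Uniformly for $t<\sigma$, we have $\|M^{t+1}\|\le1+o(1)$, all entries of $M^{t+1}$ are at most $n^{-c}$, and for each fixed word*
$$\operatorname{tr}\omega(M^{t+1})=(1+o(1))\,\Psi_\omega(M^t).$$

*(b) If $\|M^\sigma\|_F\le A$, the entries of $S^\sigma-\theta I$ are $O(\ell)$. Its entrywise exponential is a row and column scaling of a doubly stochastic matrix $P$ with*
$$|\log P_{ai}|\le C\ell,\qquad \|P\|_F+\operatorname{tr}P\le C,\qquad \|P-M^0\|\le1-c,$$
*and $P_{aa}\ge c/n$ for at least $n/2$ indices $a$.*

*(c) In the directed model, if also $\theta\le\ell^2$, the entries of $S^{\sigma+1}-\beta\rho(\operatorname{tr}M^{\sigma+1})I$ have absolute value at most $e^{\ell^{0.65}}\|M^{\sigma+1}\|_F$.*

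A diagonal argument gives one sequence of events, of probability tending to one, on which (a) holds for every fixed word. We work on these events.

### 3.1 The trajectory

Define $D_\omega$ by

$$\Psi_\omega(N)=\exp\big(\beta^p\rho^q\operatorname{tr}\omega(N)+D_\omega(N)\big).\tag{4}$$

On a set where $\|N\|_F\le C$ and $\|\beta N\|\le1-c$, *the function $D_\omega$ is bounded and is a uniform limit of affine combinations of traces of words longer than $\omega$.* To see this, expand

$$-\log\det(I-\rho^q\omega(R))=\sum_{m\ge1}\frac{\rho^{qm}}m\operatorname{tr}\omega(R)^m.$$

Write $R=\beta N+NN^TN\,\vartheta(N^TN)$ with $\vartheta$ continuous, and approximate $\vartheta$ uniformly by polynomials. Every error term contains two factors that are bounded in Frobenius norm, and the series has a uniform geometric tail.

**Theorem 1.** *Let $0<\beta<1/\sqrt2$. For every fixed $t$ and every word,*
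$$\operatorname{tr}\omega(M^t)\longrightarrow\sum_{T\in\mathcal T_t}w(T)^p\gamma(T)^q\quad\text{in probability.}$$
*In particular, $\|M^t\|_F^2\to F_t$ and $\operatorname{tr}M^t\to\tau_t$.*

**Proof.** All words have trace one at $t=0$. By (3), all the sums are finite. Take $A^2>F_{t+1}$ and assume the claim up to time $t$, so that $\sigma>t$.

Replacing a letter $N$ by $NN^TN$ does not change $q$. The polynomial approximation above therefore gives
$$\operatorname{tr}\omega(R(M^t))^m\to\sum_{T\in\mathcal T_t}\phi(\beta w(T))^{pm}\gamma(T)^{qm}.$$
Hence $\Psi_\omega(M^t)$ tends to the right side of (3). Proposition 1(a) completes the induction. □

### 3.2 The threshold

Assume from now on that $0<\beta<\beta_c$, and take $A^2=F+1$. We first check that the limits of the tree recursion are stable.

**Lemma 1.** *We have $\beta^2F<1$. If $\rho<\rho_c(\beta)$, then $\beta\rho\tau<1$.*

**Proof.** Since $F<\infty$, we have $\sup_{T\notin\mathcal T_t}w(T)\to0$. If $\tau<\infty$, then (3) gives
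$$\frac{\tau_{t+1}}\tau=\prod_{T\notin\mathcal T_t}\big(1-\phi(\beta w)\rho\gamma\big)\le e^{-(\beta\rho-o(1))(\tau-\tau_t)}.$$
Thus $\tau-\tau_{t+1}\ge(\beta\rho\tau-o(1))(\tau-\tau_t)$. These differences are positive and decreasing, so $\beta\rho\tau\le1$. Applying this at a slightly larger $\rho$ makes the inequality strict. The same argument works for $F$, using a slightly larger $\beta$. □

Theorem 1 concerns fixed times. The next lemma shows that errors do not accumulate over longer runs.

**Lemma 2.** *Uniformly for $t\le\sigma$, we have $\|M^t\|_F^2\le F+o(1)$. If $t_n\le\sigma$ and $t_n\to\infty$, then $\operatorname{tr}\omega(M^{t_n})\to\Phi(\omega)$ for every word of length at least two.*

**Proof.** For a Hilbert–Schmidt contraction $N$, let $\mathcal F(N)$ be the integral operator with kernel $X_\infty(x,y')$ on $L^2$ of a matched pair. Mehler's series converges in $L^2$, so this also makes sense in infinite dimension. The operator $\mathcal F(N)$ is again a Hilbert–Schmidt contraction, and its word traces for $p\ge2$ are $\Psi_\omega(N)$.

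Both marginals of a Mehler kernel equal one. Hence the constant functions give $\mathcal F(N)$ an orthogonal summand equal to the scalar $1$. The kernel factorizes over direct sums, so $\mathcal F(N_1\oplus N_2)$ likewise has $\mathcal F(N_1)$ as a summand. Consequently, for every $N$,

$$\mathcal F^{t_0+1}(N)=\mathcal F^{t_0}(1)\oplus N'\tag{5}$$

for some contraction $N'$. The first summand has word traces $\Phi_{t_0}(\omega)$, by the computation in Theorem 1.

Fix $t_0$. After orthogonal conjugation and padding by zeros, a subsequence of $M^{t_n-t_0-1}$ converges in operator norm to some $N$. To obtain it, orthonormalize the left and right singular vectors in order, and note that the $j$th singular value is at most $A/\sqrt j$. Traces of words of length at least three converge along this subsequence. By (4) and Proposition 1(a), those of $M^{t_n}$ converge to those of (5).

Let $D_\omega^\infty$ denote the value of $D_\omega$ when all longer traces are replaced by their tree sums $\Phi$. For $\omega=N^TN$,

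$$D_\omega(N)=-d\log(1-r_0^2)-\sum_s\chi(\beta s),\qquad \chi(z)=z^2+\log(1-\phi(z)^2)\ge0,\tag{6}$$

where $s$ runs over the singular values. The summand $N'$ can only decrease (6). Letting $t_0\to\infty$ gives $\limsup D_\omega(M^{t_n})\le D_\omega^\infty$.

Also $F=\exp(\beta^2F+D_\omega^\infty)$ by (3). So for each $\delta>0$ there is a $t_1$ such that, for large $n$ and $t_1\le t<\sigma$,

$$\|M^{t+1}\|_F^2\le F\exp\big(\beta^2(\|M^t\|_F^2-F)+\delta\big).\tag{7}$$

Since $\beta^2F<1$, for every small $\zeta>0$ we can choose $\delta$ so that (7) preserves $[0,F+\zeta]$. Theorem 1 covers $t\le t_1$. This proves the first claim.

The operator (5) now has squared Frobenius norm at most $F$, so $\|N'\|_F^2\le F-F_{t_0}$. This proves the second claim for $p\ge3$.

For $p=2$ we may assume that the word ends in $N$. Let $\vartheta(z)=1-(1-z)^m$ and $M=M^{t_n}$. The trace of $\omega(M)\vartheta(M^TM)$ involves only longer words. It differs from $\operatorname{tr}\omega(M)$ by at most $A\|M(I-M^TM)^m\|_F$. The square of this last norm has limit superior at most $\sum_Tw^2(1-w^2)^{2m}$, which tends to zero with $m$. □

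**Theorem 2.** *Let $0<\beta<\beta_c$. With high probability:*

*(i) If $\rho<\rho_c(\beta)$, then for all $t\le\sqrt{\log\log n}$ we have $\operatorname{tr}M^t\le\tau+o(1)$, and no entry of $M^t$ exceeds $n^{-c}$.*

*(ii) If $\rho>\rho_c(\beta)$, the first $t$ with $\operatorname{tr}M^t>(\log n)^{0.7}$ equals $\log^*n+O(1)$.*

**Proof.** For (i), apply (4) and Lemma 2 to the one-letter word. For each $\delta>0$ there is a $t_1$ such that, for large $n$ and $t_1\le t<\sigma$,
$$\operatorname{tr}M^{t+1}\le\tau\exp\big(\beta\rho(\operatorname{tr}M^t-\tau)+\delta\big).$$
Since $\beta\rho\tau<1$, the argument following (7) gives $\operatorname{tr}M^t\le\tau+o(1)$ for $t\le\sigma$. Hence $\sigma=\bar t$. Proposition 1(a) bounds the entries.

For (ii), boundedness of $D_\omega$ gives

$$\big|\log\operatorname{tr}M^{t+1}-\beta\rho\operatorname{tr}M^t\big|\le C_0\qquad(t<\sigma).\tag{8}$$

Since $\tau_t\to\infty$, Theorem 1 makes the trace exceed any prescribed constant at some fixed time. From a large enough constant, the recursion (8) passes $\Theta$ after $\log^*\Theta+O(1)=\log^*n+O(1)$ steps. This is less than $\bar t$, and by Lemma 2 the Frobenius bound cannot stop the run first. □

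### 3.3 Convergence to the hidden permutation

At time $\sigma$, each correct match receives an extra score $\theta\ge\beta\rho\,\Theta$. This may be too large to treat as a perturbation and yet too small to dominate the other scores. The following deterministic lemma covers that range.

**Lemma 3.** *Let $P$ be as in Proposition 1(b), and let $0\le\theta\le C_1\ell$. Multiply the diagonal of $P$ by $e^\theta$, apply any row and column scaling, and perform $k\ge\ell^5$ sweeps. The result $M$ satisfies*
$$\operatorname{tr}M\ge c\min(e^\theta,n/\ell^3),\qquad\|M\|_F^2\le C\min(e^\theta,n).$$

**Proof.** Put $b_a=(e^\theta-1)P_{aa}$. After any sweep, write
$$M_{ai}=e^{z_{ai}}(P_{ai}+b_a1_{a=i}),\qquad z_{ai}=\mu_a+\nu_i,$$
where $\mu$ and $\nu$ have equal means. A normalization bounds the oscillation of the updated potential by that of the log-kernel. Hence all $|\mu_a|,|\nu_i|\le C\ell$.

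Let $r$ be the vector of row sums, and set
$$\Delta=-\sum_a\mu_a-\sum_i\nu_i,\qquad E=\sum_{ai}P_{ai}(e^{z_{ai}}-1-z_{ai}),$$
$$U=\sum_ab_ae^{z_{aa}},\qquad J=\sum_a(r_a-1-\log r_a).$$
The total mass is $n$, so $\Delta=E+U\ge0$. Also $U\le\operatorname{tr}M$ and $\Delta\le Cn\ell$.

The next sweep decreases $\Delta$ by at least $J$. Moreover $J$ is nonincreasing. Indeed, if $M',M''$ are the next two normalized matrices, then passing to column sums and then to row sums gives
$$J(M)=\mathrm{KL}(M'|M)\ge\mathrm{KL}(M'|M'')\ge J(M'').$$
So after $k$ sweeps, $J\le Cn/\ell^4$.

The spectral gap of $P$ gives
$$|\mu|^2+|\nu|^2\le C\sum P_{ai}z_{ai}^2\le C\ell E.\tag{9}$$
Separating the rows with $r_a\le2$ from the rest, we obtain
$$\langle\mu,r-\mathbf 1\rangle\le C|\mu|\sqrt J+C\ell J\le E/2+C\ell J.$$
On the other hand, $\langle\mu,r-\mathbf 1\rangle=\sum(M_{ai}-P_{ai})z_{ai}$, and $z(e^z-1)\ge e^z-1-z$. Therefore

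$$E/2+\sum_ab_az_{aa}e^{z_{aa}}\le C\ell J.\tag{10}$$

Using $ze^z\ge e^z-1$ in (10) gives $\Delta\le2\sum b_a+C\ell J$. Thus the positive part of $\Delta-2\sum b_a$ shrinks by a factor $1-c/\ell$ in each sweep, and finally $\Delta\le Ce^\theta$.

The matrix with entries $P_{ai}e^{z_{ai}}1_{z_{ai}\le1}$ has bounded Frobenius norm. The rest of $M$ has entries in $[0,1]$ and total mass at most $CE+U\le C\Delta$. Together with $\|M\|_F^2\le n$, this proves the upper bound.

Using $z_{aa}\ge-C\ell$ in (10) gives $E\le C\ell(J+U)$. If $U\ge n/\ell^3$, the lower bound holds. Otherwise (9) gives $|\mu|^2+|\nu|^2=O(n/\ell)$. Then $z_{aa}\ge-1$ for all but $o(n)$ indices, and $\operatorname{tr}M\ge ce^\theta$. □

**Theorem 3.** *In the directed model, let $0<\beta<\beta_c$ and $\rho>\rho_c(\beta)$. With high probability, $M^t$ converges geometrically to a fixed point, and*
$$\max_{a,i}|M^t_{ai}-1_{a=i}|\le e^{-cn}\qquad\text{for all }t\ge\log^*n+C.$$
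*The same holds in the general model if $\beta$ is drawn uniformly, independently of the data, from an interval $[\beta_1,\beta_2]$ with $0<\beta_1<\beta_2<\beta_c$ and $\rho>\rho_c(\beta_1)$.*

**Proof.** Call a score matrix *locked* if it is entrywise within $\theta'/4$ of $\theta'I$ for some $\theta'\ge40\ell$. Its first row normalization has off-diagonal entries at most $e^{-\theta'/2}$. The remaining normalizations change entries by a factor $1+O(kne^{-\theta'/2})$. So the output is within $2ne^{-\theta'/2}\le n^{-10}$ of $I$.

With high probability, every $M$ within $n^{-10}$ of $I$ has score $\beta\rho nI+O(\sqrt n\,\ell)$ entrywise. This score is locked, so the next iterate is within $e^{-cn}$ of $I$.

On this neighborhood, an entrywise change $\delta$ in $M$ changes the logarithm of each output entry by at most $Ckn^2\ell\,\delta$. The off-diagonal outputs are exponentially small, and they determine the diagonal. The update is therefore a contraction. It remains to reach a locked score.

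By Proposition 1(b), $S^\sigma$ is locked if $\theta\ge C_1\ell$, for a large constant $C_1$. Otherwise, since $\theta\ge\beta\rho\,\Theta$, Lemma 3 gives
$$\operatorname{tr}M^{\sigma+1}\ge e^{c\ell^{0.7}}\|M^{\sigma+1}\|_F.$$
In the directed model, Proposition 1(c) then shows that $S^{\sigma+1}$ is locked. This proves the first statement.

For the second, the constants in the proof of Theorem 2(ii) can be chosen uniformly on the interval, because $F$ and $\tau_t$ increase with $\beta$. So there is a set of at most $C_2$ integers that contains $\sigma(\beta)$ with high probability, for each fixed $\beta$.

Fix $\beta<\beta'$, and let $o_t,o'_t$ be the traces in the two runs. By Theorem 1, $o'_{t_0}>o_{t_0}$ at a fixed time $t_0$ where both are as large as we wish. While both runs continue, (8) gives $o'_t\ge3o_t$ for $t>t_0$, and then $o'_t\ge o_t^2$ for $t>t_0+1$. If $\sigma(\beta)=\sigma(\beta')$, it follows that $o'_\sigma\ge\ell^{1.4}$, so the second run locks.

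Hence, among any $C_2+1$ distinct temperatures, at least one succeeds with high probability. Let $\pi$ be the conditional probability of failure given the data. Dominated convergence gives $\mathbb E\,\pi^{C_2+1}\to0$, and so $\mathbb E\,\pi\to0$. □

## 4 Examples

We evaluate the conditions of Theorem 3 in three cases. No simulations are involved. Put
$$D=-d\log(1-r_0\rho_0)+\sum_T\big[-\log(1-\rho\gamma\,\phi(\beta w))-\beta\rho\gamma w\big].$$
A finite $\tau$ satisfies $\tau=e^{\beta\rho\tau+D}$, which forces $\beta\rho e^{1+D}\le1$. Since $D$ is continuous in $\rho$, the inequality $\beta\rho e^{1+D}>1$ implies $\rho>\rho_c$.

Each bracket is at least $-\beta^3\rho\gamma w^3$, because $s-\phi(s)\le s^3$. Also, (6) gives $F_{t+1}\le(1-r_0^2)^{-d}e^{\beta^2F_t}$. The conditions

$$e\beta^2<(1-r_0^2)^d,\qquad\beta\rho\,e^{1-\beta\rho}>(1-r_0\rho_0)^d\tag{11}$$

therefore imply $\beta<\beta_c$ and $\rho>\rho_c(\beta)$.

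**No side information.** Let $d=0$. Cauchy–Schwarz gives $\tau^2\le F\sum_T\rho^{2\,\mathrm{edges}(T)}$. The series counting rooted trees has radius of convergence $\alpha$ (Otter, 1948), so $\rho_c\ge\sqrt\alpha$.

At $\beta=0.65$, keeping the one-vertex tree in (6) gives $\beta^2e^{1-\chi(\beta)}<0.995$. Hence $\beta<\beta_c$. At $\rho=0.64$,
$$D\ge-\log(1-\rho\phi(\beta))-\beta\rho-\beta^3\rho^2\phi(\beta)(\beta^{-2}-1)>-0.114.$$
Thus $\beta\rho e^{1+D}>1$ and $\rho_c(0.65)<0.64$.

Solving the two critical fixed point equations with truncated tree sums gives $\beta_c\approx0.66$, and $\rho_c\approx0.585$ as $\beta\uparrow\beta_c$. These two values are not certified. They put softassign within one percent of $\sqrt\alpha$.

**Seeds.** In the directed model with $\rho<1$, suppose $d$ correct pairs are known. Remove them, and use the weights of the arcs into them as attributes, with $r_0=\rho_0=\rho$. Take $\beta=\frac12(1-\rho^2)^{d/2}$. Then (11) holds as soon as
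$$d\ge\rho^{-2}\log(4/\rho^2).$$
This many seeds let softassign recover the matching at any constant correlation. Ding and Li (2022) also use a constant number of seeds, given by a much higher power of $1/\rho$.

**Undirected graphs.** Let $\hat G,\hat H$ be GOE matrices, with off-diagonal variance one and diagonal variance two, whose corresponding entries have correlation $\varrho$. Following Ding and Li, add an independent antisymmetric standard Gaussian matrix to each and divide by $\sqrt2$. Use the original diagonals, divided by $\sqrt2$, as attributes, and put fresh standard noise on the new diagonals.

This is the general model with $\rho=\varrho/2$, $\rho_0=\varrho$ and $d=1$. For $r_0=0.82$, the conditions (11) hold for all $\beta\in[0.345,0.347]$ and $\varrho\ge0.82$. With $\beta$ drawn from this interval, softassign recovers the matching without seeds, using $O(\log^*n)$ matrix products and $n^2\ell^{O(1)}$ further operations.

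## 5 Discussion

On these instances, two tree sums govern softassign. Finiteness of $F$ keeps the match matrix diffuse. Divergence of $\tau$ removes the uninformative fixed point of the overlap recursion, and the overlap then grows as a tower of exponentials. The temperature never has to be lowered.

Several cases remain open. Below the threshold we control $\sqrt{\log\log n}$ steps. This is far more than the number needed above it, but we do not exclude a later escape. We make no recovery claim for $\rho=\rho_c$, for $\beta\ge\beta_c$, or for non-Gaussian weights.

We also do not treat a symmetric benefit matrix without preprocessing. For symmetric $G$, the sum (14) below acquires a term that our estimates do not make small. This is the Onsager reaction familiar from message passing (Bayati and Montanari, 2011), and we expect it to change the dynamics.

## A Bounds on the derivatives of the match matrix

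Controlling an iteration through all its partial derivatives is related to the method of Golikov and Yang (2022). Here the entries are heavy-tailed, so each vertex needs its own random weight.

**Weights.** Introduce a node $a$ for each row and a node $i'$ for each column. Regard $G_{ab}$ as an arc $a\to b$ and $H_{ij}$ as an arc $i'\to j'$. A coordinate of $u_a$ or $v_i$ is an arc with tail $a$ or $i'$ and no head. Let $\xi$ collect all these variables.

At time $t$, the weight of a node $o$ is
$$m_o=\min\big\{1,\ \max(\sqrt M,\ k^2K)\big\}.$$
Here $M$ ranges over the entries of $M^0,\dots,M^t$ in the row or column $o$. Similarly, $K$ ranges over the entries in that row or column of all normalized matrices formed while computing them. Put $Z=\sum_om_o^2\ge2$, and note that $M^t_{bj}\le m_bm_{j'}$.

In this appendix $\alpha$ denotes a multiset of arcs. Let $V(\alpha)$ be its set of endpoints, and $U(\alpha)$ the set of its tails that are not heads. For a set $\mathcal X$ of nodes, define
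$$W_\alpha(\mathcal X)=\prod_{e\in\alpha}m_{\mathrm{head}(e)}\prod_{o\in U(\alpha)\setminus\mathcal X}m_o,$$
where a missing head contributes $1$. This increases with $\mathcal X$ and with the weights. Directly from the definition:

- **(W1)** $W_\alpha(\mathcal X)W_{\alpha'}(\mathcal X)\le W_{\alpha+\alpha'}(\mathcal X)$.
- **(W2)** $W_{\alpha+e}(\mathcal X)\le W_\alpha(\mathcal X)\prod_{o\in V(e)\setminus(V(\alpha)\cup\mathcal X)}m_o$.
- **(W3)** $m_bW_\alpha(\mathcal X\cup\{b\})\le W_\alpha(\mathcal X)$. If $b\notin U(\alpha)$, then $W_\alpha(\mathcal X\cup\{b\})=W_\alpha(\mathcal X)$.

**Moment notation.** Write $f\prec\Omega$ if $\|f/(Z^\kappa\Omega)\|_{L^p}\le p^\kappa$ for all $p\ge\ell$. All derivatives below have order $O(\bar t)$. Each of the following operations replaces $\kappa$ by at most $C\bar t^2(\kappa+1)$:

- a maximum of $n^{O(\bar t)}$ ratios, and hence a sum of that many bounds;
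- a product of $O(\bar t)$ bounds;
- multiplication by $\ell^{O(\bar t)}$ or $Z^C$;
- an application of Lemma 4.

Each time step composes a bounded number of these operations. Thus $\kappa\le(C\bar t)^{C\bar t}=\ell^{o(1)}$ throughout. Taking $p=\ell^2$, we see that $f\prec\Omega$ implies $|f|\le(\ell Z)^{\ell^{o(1)}}\Omega$ outside an event of probability $e^{-\ell^2}$.

**Lemma 4.** *Let $\xi$ be centered Gaussian with covariance $\Sigma$, where $\|\Sigma\|\le C$. Let $Y$ be a smooth vector field, and let $\Omega,Z$ be positive and locally Lipschitz with $|\nabla\log\Omega|+|\nabla\log Z|\prec1$. If $|Y|+\|\nabla Y\|_F\prec\Omega$, then*
$$\delta(Y):=\sum_e\xi_eY_e-\sum_{e,e'}\Sigma_{ee'}\partial_{e'}Y_e\prec\Omega.$$

We call the double sum the *correction*.

**Proof.** We use Meyer's inequality (Nualart, 2006) in the form
$$\|\delta(Y)\|_p\le Cp^4\big(\|Y\|_p+\|\nabla Y\|_p\big),\qquad p\ge2.\tag{12}$$

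To check the dependence on $p$, reduce to $\Sigma=I$. Let $\mathcal L$ be the nonnegative Ornstein–Uhlenbeck operator and $p'$ the conjugate exponent. The Riesz transform $\mathcal R=\nabla\mathcal L^{-1/2}$ has norm at most $Cp$ on mean-zero $L^{p'}$, in every dimension (Dragičević and Volberg, 2006). Gaussian randomization extends this bound to Hilbert-valued functions.

If $f_2$ is a test function $f$ with its constant and linear Hermite parts removed, then
$$\mathbb E f\delta(Y)=\langle\mathbb EY,\mathbb E\nabla f\rangle+\mathbb E\langle\nabla Y,\ \mathcal R(1+\mathcal L^{-1})^{1/2}\mathcal Rf_2\rangle.$$
Here $|\mathbb E\nabla f|+\|f_2\|_{p'}\le C\sqrt p\,\|f\|_{p'}$. The function $(1+1/z)^{1/2}-1$ is the Laplace transform of a function bounded by $1/2$. By interpolation, $e^{-s\mathcal L}$ has norm at most $2e^{-2s/p}$ on mean-zero $L^{p'}$. So the middle operator has norm at most $Cp$, and (12) follows.

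Now apply (12) to $Y/\Omega'$, where $\Omega'=Z^{2\kappa}\Omega$, and use
$$\delta(Y)/\Omega'=\delta(Y/\Omega')-\langle Y/\Omega',\Sigma\nabla\log\Omega'\rangle.\qquad\square$$

**Lemma 5.** *Let $t\le\bar t$ and $Q=2(\bar t-t)+4$. Every normalized matrix $K$ formed up to and including $M^t$ satisfies*
$$\partial^\alpha\log K_{bj}\prec W_\alpha(\{b,j'\})\qquad(1\le|\alpha|\le Q).$$
*Moreover $\partial^\alpha S^t_{ai}\prec W_\alpha(\{a,i'\})$ for $1\le|\alpha|\le Q-2$.*

**Proof.** The first claim is trivial at $t=0$. Assume it at time $t$. Since $\sum_eW_e(\{b,j'\})^2\le CZ^2$, the logarithms of the weights and of $Z$ have gradients $\prec1$. Products of weights may therefore serve as $\Omega$ in Lemma 4.

*Multiplication by a row.* Let $|\mathcal X|\le1$, and let $\Omega$ be $1$ or a single weight. We claim that

$$\partial^\alpha Y_b\prec\Omega\,m_bW_\alpha(\mathcal X\cup\{b\})\ \ (|\alpha|\le r+1)\quad\Longrightarrow\quad\partial^\alpha\sum_bG_{ab}Y_b\prec\Omega\,W_\alpha(\mathcal X\cup\{a\})\ \ (|\alpha|\le r).\tag{13}$$

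A term in which $e=(a\to b)\in\alpha$ differentiates $G_{ab}$ is controlled by
$$m_bW_{\alpha-e}(\mathcal X\cup\{b\})\le W_\alpha(\mathcal X\cup\{a\}).$$
The remaining term is $\sum_bG_{ab}\partial^\alpha Y_b$. By (W2) and (W3), the vector $(\partial^\alpha Y_b)_b$ and its gradient have norms $\prec\Omega W_\alpha(\mathcal X)$. Indeed, every summed node outside $V(\alpha)\cup\mathcal X$ contributes its weight, and the squared weights sum to $Z$.

In the correction, $G_{ab}$ is correlated only with the arcs $a\to b$, $a'\to b'$ and $b'\to a'$. If $b,b'\notin V(\alpha)\cup\mathcal X$, these contribute
$$\prec\Omega W_\alpha(\mathcal X)(m_b^2+m_bm_{b'}),$$
and the factors in parentheses sum to at most $2Z$. Each of the $O(\bar t)$ other indices contributes $\prec\Omega W_\alpha(\mathcal X)$. Lemma 4 proves (13). The same holds for rows of $H$.

By the chain rule and (W1), $\partial^\alpha M^t_{bj}\prec m_bm_{j'}W_\alpha(\{b,j'\})$. Apply (13) first to the sum over $j$, with $\Omega=m_b$, and then to the sum over $b$. The linear term $L_{ai}$ is a quadratic polynomial in $u_a,v_i$ and obeys the required bound directly. This proves the claim for $S^t$.

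*Balancing.* Pass to the weights at time $t+1$. Let $\Gamma\ge1$ be the least number such that $|\partial^\alpha S^t_{bj}|\le\Gamma^{|\alpha|}W_\alpha(\{b,j'\})$ for all relevant indices. Then $\Gamma\prec1$.

A row normalization sets $\mu_b=\log\sum_je^{S_{bj}-\nu_j}$ and produces a row-stochastic matrix $K$. Whenever $m_{j'}<1$, we have $K_{bj}/m_{j'}\le k^{-2}$. Hence
$$\sum_jK_{bj}W_\alpha(\{b,j'\})\le(1+1/k)\,W_\alpha(\{b\}).$$
The derivative $\partial^\alpha\mu_b$ is a sum, over partitions of $\alpha$, of joint cumulants under $K_{b\cdot}$ of derivatives of $S_{bj}-\nu_j$.

Suppose $|\partial^\alpha\nu_j|\le(c_r-1)\Gamma^rW_\alpha(\{j'\})$ whenever $|\alpha|=r$. Expanding the cumulants in moments and using (W1) gives the analogous bound for $\mu_b$, with
$$c_r^{\rm new}\le1+(1+1/k)c_r+\ell\max_{\substack{r_1+\dots+r_s=r\\s\ge2}}c_{r_1}\cdots c_{r_s}.$$
The factor $\ell$ exceeds the combinatorial coefficients, which are at most $(C\bar t)^{C\bar t}$. Column normalizations are symmetric.

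Induction on $r$ now gives $c_r\le(Ck\ell)^{2r-1}$ during all $2k$ normalizations. This proves the first claim at time $t+1$. □

We next resample a set $I$ of vertices. Let $\tilde\xi$ be an independent copy of $\xi$. Define $\xi(s)$ by replacing each variable that touches a vertex of $I$ by $\xi_e\cos s+\tilde\xi_e\sin s$. Each $\xi(s)$ has the law of $\xi$. Evaluate the iterates and weights at $\xi(s)$, and put $\eta^2=\sum_{a\in I}(m_a^2+m_{a'}^2)$. A dot denotes $d/ds$.

**Lemma 6.** *Let $g_a,h_i$ be the original rows, with $a,i\in I$. For each fixed $s$ and $t'\le t\le\bar t$,*
$$|g_a^T\dot M^th_i|+\|\dot M^{t'}\|_F+|\operatorname{tr}\dot M^{t'}|\prec\eta,\qquad|\dot m_o|\prec m_o.$$

**Proof.** The Gaussian vector $\dot\xi$ is independent of $\xi(s)$. Computing conditional variances with Lemma 5 gives $|\dot m_o|\prec m_o$ and
$$\dot M^{t'}_{bj}\prec m_bm_{j'}(\eta+1_{b\in I}+1_{j\in I}).$$
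Summation gives the Frobenius and trace bounds.

For $f=g_a^TM^t(\xi(s))h_i$, regard the coordinates of $g_a$ and $h_i$ as arcs leaving two new nodes $a^*$ and $i^*$ of weight one. Apart from $O(1)$ values of $b$, every arc correlated with $a^*\to b$ has head $b$ or has $b'$ as an endpoint. The symmetric statement holds for $i^*$. So the proof of (13) applies, and $\partial^\alpha f\prec W_\alpha(\{a^*,i^*\})$ for $|\alpha|\le2$.

Now $\dot f=\sum_e\dot\xi_e\partial_ef$, summed over arcs touching $I$. Apply Lemma 4 to the Gaussian vector $(\xi(s),\dot\xi,g_a,h_i)$. By (W2), the field $(\partial_ef)_e$ and its gradient are $\prec\eta$.

The correction pairs $a^*\to b$ with $a\to b$, $a'\to b'$ and $b'\to a'$. Its size is

$$\prec\eta+\sum_{b\ne a}\big(m_am_b^2+m_{a'}m_bm_{b'}\big)\le C\eta Z,\tag{14}$$

and likewise for $i^*$. The arc $b\to a$ is absent because $G_{ab}$ and $G_{ba}$ are independent. □

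## B Proof of Proposition 1

Split the vertices into $\Lambda=\lceil e^{\ell^{0.8}}\rceil$ nearly equal blocks, and put $\varepsilon=\Lambda^{-1/3}$. Fix a large even integer $p_0$. We treat words of length at most $p_0$, and $I$ ranges over unions of at most $p_0$ blocks.

Let $\zeta_t=2-t/(\bar t+1)$, and define two events.

- $\mathcal A_t$: for all $t'<t$, we have $\|M^{t'}\|_F\le\zeta_tA$ and $\operatorname{tr}M^{t'}\le\zeta_t\Theta$.
- $\mathcal B_t$: we have $\|M^t\|\le1+1/\ell$ and $\operatorname{tr}M^t\le e^{3\Theta}$, and every block has
$$\eta^2\le(t+1)\Lambda^{-1}e^{\ell^{0.6}}\max_{t'\le t}\operatorname{tr}M^{t'}.$$

Put $\pi_t=\mathbb P(\mathcal A_t\setminus\mathcal B_t)$, so $\pi_0=0$. The steps below discard events of total probability at most $\Lambda^C(\pi_t+n^{-c})$, with $c,C$ independent of $t$. Outside them, $\mathcal A_{t+1}$ implies $\mathcal B_{t+1}$. Since $\Lambda^{C\bar t}=n^{o(1)}$, all discarded events up to time $\bar t$ together have probability $o(1)$.

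**Step 1: decoupling.** Suppose that the bounds in $\mathcal A_t$ hold at $s=0$ with the smaller factor $\zeta_{t+1}$. On $\mathcal A_t\cap\mathcal B_t$,

$$Z\le e^{4\Theta},\qquad\eta^2\le p_0e^{4\Theta}/\Lambda.\tag{15}$$

Note that $e^{4\Theta\kappa}=\Lambda^{o(1)}$.

By Markov's inequality, we may assume that the set of $s\in[0,\pi/2]$ with $\xi(s)\in\mathcal A_t\setminus\mathcal B_t$ excludes $0$ and has measure less than $1/\Lambda$. Let $\Gamma(s)$ be the largest ratio of a left side in Lemma 6 to $Z^\kappa$ times its right side. We may also assume $\int\Gamma(s)^2ds\le\Lambda^{o(1)}$.

Until the path leaves $\mathcal A_t$, every point is preceded within distance $1/\Lambda$ by a point satisfying (15). Over that distance, Lemma 6 and Cauchy–Schwarz allow $\log Z$ and $\log\eta$ to change by only $\Lambda^{-1/2+o(1)}$. Hence (15) holds, up to a factor of two, on this whole portion of the path.

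Integrating Lemma 6, the traces and Frobenius norms move by at most $\Lambda^{-1/2+o(1)}$. This is less than the slack $1/(\bar t+1)$, so the path never leaves $\mathcal A_t$.

Let $N_I$ be $M^t(\xi(\pi/2))$ with the rows and columns in $I$ set to zero. The deleted part is independent of $g_a,h_i$ for $a,i\in I$. Its Frobenius norm and trace are at most $C\eta\sqrt Z$. By the Hanson–Wright inequality, deleting it changes $g_a^TM^t(\xi(\pi/2))h_i$ by at most $C\ell\eta\sqrt Z$. We obtain, for all $a,i\in I$,

$$|g_a^T(M^t-N_I)h_i|+\|M^t-N_I\|_F+|\operatorname{tr}(M^t-N_I)|\le\varepsilon.\tag{16}$$

Once the arc coordinates in $I$ are ignored, the pairs $(x_a,y_a)$, $a\in I$, are independent matched pairs. They are also independent of $N_I$.

**Step 2: moments.** Assume also that $\|M^t\|_F\le2A$, and put $\theta_t=\beta\rho\operatorname{tr}M^t$. Let $X_l^I$ be the kernel (1) built from $B=\beta N_I$. We condition on $N_I$ and consider only values with $\|B\|\le1/\sqrt2-c$ and $\|N_I\|_F\le3A$. By (16), this suffices.

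Consider a singular value $s$ of $B$. Put $f=f_l(s^2)$ and $f'=f_{l-1}(s^2)$, so that $f(1+f')=s^2$. Then
$$\det\begin{pmatrix}1+2f&-2s\\-2s&1+2f'\end{pmatrix}=1+2f'-2f\ge1-2s^2\ge c.$$
For attribute coordinates, the corresponding determinant is $1$. Hence the quadratic form in $\log X_l^I$ is at most $(\frac14-c)(|x|^2+|y|^2)$. Its matrix has bounded Frobenius norm.

The covariance of $(x,y)$ has norm $1$ for an independent pair and at most $2$ for a matched pair. Gaussian integration therefore gives a $\delta>0$ such that, uniformly for $1\le l\le\infty$,

$$\mathbb E\,X_l^I(x_a,y_i)^{2+\delta}\le C\quad(a\ne i),\qquad\mathbb E\big[e^{-\rho\operatorname{tr}B}X_l^I(x_a,y_a)\big]^{1+\delta}\le C.\tag{17}$$

In addition, $\log X_l^I(x_a,y_i)-1_{a=i}\,\rho\operatorname{tr}B$ is a quadratic polynomial with bounded mean and variance. So it is $O(\ell)$ for all indices, and so is $S^t_{ai}-1_{a=i}\theta_t$.

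Until Step 6, assume $\theta_t\le2\Theta$, as holds on $\mathcal A_{t+1}$. By (17) and a union bound, all kernel values are at most $n^{1-c}$.

**Step 3: the Sinkhorn sweeps.** For odd $l$, the integral of $X_l^I(x,\cdot)$ is $1$. Average $X_l^I(x_a,y_j)$ over the $j\ne a$ in one block. By the Marcinkiewicz–Zygmund inequality and (17), the deviation from $1$ has $(2+\delta)$th moment at most $C(n/\Lambda)^{-1-\delta/2}$. A union bound shows that all these averages are $1+O(n^{-c})$, even with the diagonal term included. Columns are treated in the same way for even $l$.

Different sets $I$ give nearly the same potentials. The identity
$$f_{l+1}(BB^T)=B(I+f_l(B^TB))^{-1}B^T$$
and the bound $\|B\|\le1-c$ show that $B\mapsto f_l(BB^T)$ is Lipschitz from Frobenius norm to nuclear norm, uniformly in $l$. Use the same $\tilde\xi$ for all $I$, and let $I_a$ be the block of $a$. For $I\supset I_a$, the row $g_a$ is independent of $(N_I,N_{I_a})$. By (16) and Hanson–Wright, the two row potentials differ by $O(\varepsilon\ell)$. The same holds for columns. The log-determinants in (1) are within $O(\varepsilon)$ of their values at $M^t$.

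Scale $e^{S^t}$ as in (1), using for each vertex the potential from its own block and using the determinant at $M^t$. Divide by $n$ and call the result $P^l$. Then
$$nP^l_{ai}=e^{O(\varepsilon\ell)}X_l^I(x_a,y_i)\qquad(a,i\in I).$$
Consecutive matrices $P^l$ differ by a row scaling or a column scaling, alternately. The marginal just updated is $e^{O(\varepsilon\ell)}$.

The update of a Sinkhorn potential is nonexpansive in the maximum norm. So the true potentials differ from those of $P^l$ by $O(l\varepsilon\ell)$. Since $f_l\to f_\infty$ geometrically,

$$nM^{t+1}_{ai}=e^{O(k\varepsilon\ell)}X^I_\infty(x_a,y_i)\qquad(a,i\in I).\tag{18}$$

Both marginals of $M^{t+1}$ are $1+O(k\varepsilon\ell)$. Hence $\|M^{t+1}\|\le1+1/\ell$, and all entries are at most $n^{-c}$.

**Step 4: traces.** For $p=1$, apply the von Bahr–Esseen inequality within each block, using (17). By (2), the diagonal of $M^{t+1}$ over a block $I$ sums to $(1+o(1))\Psi_\omega(N_I)/\Lambda$.

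For $p\ge2$, split the trace according to the blocks of its $p$ indices, and let $I$ be their union. Apply (18), and truncate the kernel at $n^{c_1}$ with $c_1=1/(8p_0)$. By (17), the discarded part of the matrix $(X_\infty^I(x_a,y_i)/|I|)$ has Frobenius norm at most $n^{-c}$, and so does its diagonal.

The truncated cyclic average has variance $O(n^{2pc_1}\Lambda/n)$, and tuples with repeated indices are negligible. The case $N^TN$ shows that the truncated matrix has bounded Frobenius norm. Truncation therefore changes every such average by $o(1)$. Each average is $\Psi_\omega(N_I)+o(1)$.

By (4) and (16), $\Psi_\omega(N_I)=(1+o(1))\Psi_\omega(M^t)$. This proves the trace formula in (a), and also $\operatorname{tr}M^{t+1}\le e^{3\Theta}$.

**Step 5: the new weights.** The truncation argument applies equally to each intermediate matrix. Its squared entries, summed over a block of rows or columns, total at most $C/\Lambda$. The diagonal of $M^{t+1}$ over a block totals at most $2\operatorname{tr}M^{t+1}/\Lambda$. It remains to bound the largest off-diagonal entries of $M^{t+1}$.

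Put $\lambda=\sqrt\ell$ and $\hat R=R(N_I)\oplus r_0I_d$. Gaussian integration gives
$$\|X_\infty^I(x,\cdot)\|_{L^\lambda}\le C\psi_I(x),\qquad\psi_I(x)=\exp\Big(\tfrac12|x|^2-\tfrac12x^T(1+\lambda\hat R\hat R^T)^{-1}x\Big).$$
Moreover $\mathbb E\,\psi_I=\det(1+\lambda\hat R\hat R^T)^{1/2}\le e^{C\lambda}$.

Since $RR^T=1-(1+f_\infty(BB^T))^{-1}$, the comparison in Step 3 gives $\psi_I(x_a)\le2\psi_{I_a}(x_a)$. Markov's inequality at order $\lambda$ then yields
$$\max_{j\ne a}nM^{t+1}_{aj}\le e^{C\sqrt\ell}\min\big(\psi_{I_a}(x_a),\,n^{1-c}\big).$$
Within a block, these minima are independent given $N_{I_a}$. By Chebyshev's inequality they sum to at most $e^{C\sqrt\ell}n/\Lambda$. Columns are symmetric.

The increase of $\eta^2$ on a block is therefore at most
$$\big(Ck^5+C\operatorname{tr}M^{t+1}+e^{C\sqrt\ell}\big)/\Lambda.$$
This proves $\mathcal B_{t+1}$, closes the induction, and establishes (a).

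**Step 6: part (b).** At $t=\sigma$, repeat Steps 3 and 4 for $S^\sigma-\theta I$. The subtraction cancels the diagonal factor in (17), so no bound on $\theta$ is needed.

The output $P'$ has logarithms $O(\ell)$, bounded Frobenius norm and trace, and marginals $1+O(k\varepsilon\ell)$. The logarithm of the shifted diagonal kernel has bounded mean and variance. By independence within blocks, at least half of the diagonal entries of $P'$ are at least $c/n$.

For large $p_0$, (2) gives $\operatorname{tr}(P'^TP')^{p_0/2}\le3/2$. Since $P'$ and $P'^T$ nearly fix $\mathbf 1$, this implies $\|P'-M^0\|\le1-c$.

Now continue balancing $P'$. The largest absolute logarithm of a marginal never increases. So $\ell^2$ further sweeps change entries by a factor $1+o(1)$ and preserve the gap.

If a matrix $K$ has unit column sums and row sums $r$, its next column error is $K^T(r^{-1}-\mathbf 1)$. This vector is orthogonal to $\mathbf 1$, so its Euclidean norm is at most $(1-c)|r-\mathbf 1|$. After the $\ell^2$ sweeps the error is below $n^{-10}$, and it continues to fall geometrically. The limit $P$ is doubly stochastic, with $P_{ai}=(1+o(1))P'_{ai}$. This proves (b).

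**Step 7: part (c).** Fix $t\le\bar t$, use the weights at time $t$, and write $M=M^{t+1}$. The balancing argument in Lemma 5 also works with the node-independent bound $\prod_{e\in\alpha}m_{\mathrm{head}(e)}$, and then it needs no control of the intermediate matrices. It gives
$$\partial^\alpha M_{bj}\prec M_{bj}\prod_{e\in\alpha}m_{\mathrm{head}(e)}\qquad(|\alpha|\le2).$$

In the directed model the pairs of rows $(g_a,h_a)$ are independent. We may therefore apply Lemma 4 to one pair with the others held fixed. Let $n_b$ be the Euclidean norm of row $b$ of $M$. In the variables of one pair, $\log n_b$ and $\log\|M\|_F$ have gradients $\prec1$.

Applying the lemma to pair $i$, with Cauchy–Schwarz for the correction, gives
$$Y_b:=\sum_jH_{ij}M_{bj}\prec n_b,\qquad\sum_jH_{ij}\partial_eM_{bj}\prec n_b\,m_{\mathrm{head}(e)}.$$
Now apply it to $\sum_bG_{ab}Y_b$ in pair $a$. The field and its gradient are $\prec\|M\|_F$. Differentiating the explicit factor $H_{ib}$ contributes $\rho\,1_{a=i}\operatorname{tr}M$ to the correction. The rest of the correction is $\prec\sum_bn_b(m_b+m_{b'})\prec\|M\|_F$. Hence
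$$g_a^TMh_i-\rho\,1_{a=i}\operatorname{tr}M\prec\|M\|_F.$$

Take a union bound over $t,a,i$. When $\theta\le\ell^2$, the event $\mathcal B_\sigma$ gives $Z\le e^{2\ell^{0.6}}$. The factor hidden in $\prec$ is then $\exp(\ell^{0.6+o(1)})$. Since $L_{ai}=O(\ell)$ and $\|M\|_F\ge1$, part (c) follows. □
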